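\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\st}{s{\mathchar`-}t}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\Ex}[1]{{\sf E}[#1]}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\sloppy

\title{Poisson Domination of the Minimum $\st$ Cut Capacity in Every Network with Independently Failing Unit Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\lambda$ be the minimum $\st$ cut capacity of a finite directed or undirected network whose unit-capacity links fail independently. We prove that $\lambda$ is stochastically dominated by the Poisson variable that has the same probability of being zero. The bound does not involve the size or the topology of the network, and it is best possible. It replaces the geometric tail given by the van den Berg--Kesten inequality with a Poisson tail, and it implies $\Pr(\lambda=0)\le\exp(-\Ex{\lambda})$. It also proves a part, including the first case, of a conjecture of Gladkov. The result follows from an inequality for one source and several receivers: the probability that all receivers can be served simultaneously is at most the probability that independent exponential demands fit into a polyhedron defined by the outage probabilities. Both results extend to independent integer capacities that individually satisfy the same Poisson bound.
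\end{abstract}

\section{Introduction}

The rate at which a source $s$ can send information to a receiver $t$ is the minimum $\st$ cut capacity $\lambda$ of the network \cite{Schrijver,ACLY}. When links are subject to failure, $\lambda$ is a random variable, and a designer needs its tail $\Pr(\lambda\ge\delta)$. It is a minimum over exponentially many dependent cuts, so its distribution is rarely explicit.

Fujii and Wadayama \cite{FW} gave a lower bound on this tail for random graphs with a specified degree distribution. They encoded cuts by a linear map and computed the expected number of light cuts. Karger \cite{Karger} and Ramamoorthy et al.\ \cite{RSW} proved concentration results for networks in which all cuts have large expected capacity. For a given network, Chen and Liu \cite{CL} recently obtained a randomized approximation scheme for the probability that two terminal sets are linked by disjoint paths. Here we ask which laws the tail must obey in \emph{every} network.

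For independent unit links, the classical answer is the van den Berg--Kesten (BK) inequality \cite{BK}. If $q=\Pr(\lambda=0)$ is the outage probability, it gives
\begin{equation}\label{eq:bk}
\Pr(\lambda\ge\delta)\le(1-q)^\delta .
\end{equation}
Cerf and Tesio \cite{CT} characterized equality in the BK inequality. Poisson-type tails follow from the results of Erd\H{o}s and Tetali \cite{ET} and of Baron and Kahn \cite{BaronKahn}. Applied to paths, these results have as their parameter the expected number of working $\st$ paths, which can be arbitrarily large even when $q=1/2$. Gladkov \cite[Section 10]{Gladkov} conjectured a sharp comparison for undirected graphs: the parameters $L_\delta$ defined by
\[
\Pr(\lambda\ge\delta)=\Pr(\Poi(L_\delta)\ge\delta)
\]
do not increase with $\delta$. He proved $\Pr(\lambda\ge3)^2\le\Pr(\lambda\ge2)^3$ for planar graphs with $s$ and $t$ on a common face.

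In this paper we prove that $L_\delta\le L_1$ for all $\delta$, in all finite directed or undirected networks with independent unit links. That is,
\begin{equation}\label{eq:intro}
\Pr(\lambda\ge\delta)\le\Pr\bigl(\Poi(\ln(1/q))\ge\delta\bigr).
\end{equation}
No smaller function of $q$ and $\delta$ can stand on the right. As $q\to1$, the gain over \eqref{eq:bk} tends to $\delta!$. For small $q$, the resulting bound on $\Ex{\lambda}$ drops from $(1-q)/q$ to $\ln(1/q)$. We derive \eqref{eq:intro} (Theorem~\ref{th:poisson}) from a strengthening of the BK inequality for paths from one source to several receivers (Theorem~\ref{th:main}). Both theorems allow independent integer capacities, provided that each capacity satisfies \eqref{eq:intro} by itself. We do not prove the remaining inequalities $L_{\delta+1}\le L_\delta$, $\delta\ge2$, of Gladkov's conjecture.

The proof is algebraic. We start from the transfer matrices of linear network coding \cite{KM}, one for each failure pattern, and deform their direct sum into a single family of commuting operators. Patterns with large flow produce a large space of vector-valued polynomials. The outage probability limits the order to which such a polynomial can vanish at the origin, and a dimension count gives the bound. Two ideas are borrowed from algebraic geometry: twisting in a degeneration, as in limit linear series \cite{EH}, and counting sections by initial terms, as for Okounkov bodies \cite{LM}. No theorem from those subjects is needed.

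\section{Preliminaries}

This section defines the random networks that we treat and reduces the problem to directed networks with unit capacities.

\subsection{Notation and definitions}

The set of integers from $a$ to $b$ is written $[a,b]$. For a vector $v$ and an index set $J$, let $v(J)\defeq\sum_{j\in J}v_j$. The symbol $\Poi(L)$ denotes a Poisson variable with mean $L$, and $\Poi(\infty)\defeq\infty$.

A \emph{network} is a finite multigraph in which each edge $e$ is directed or undirected and has a capacity $c(e)\in\mathbb{Z}_{\ge0}$. Paths respect directions. A vertex \emph{reaches} another if a path, possibly empty, leads to it through edges of positive capacity.

Fix a source $s$ and receivers $t_1,\ldots,t_k$ different from $s$. The receivers need not be distinct. Let $\cS$ be the event that there are $k$ paths, the $j$th from $s$ to $t_j$, which together use each edge $e$ at most $c(e)$ times. If all receivers equal $t$, then $\cS=\{\lambda\ge k\}$ by the integral max-flow min-cut theorem \cite{Schrijver}.

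\subsection{Networks with independent capacities}

A random variable $c\in\mathbb{Z}_{\ge0}$ is called \emph{Poisson-dominated} if
\[
\Pr(c\ge j)\le\Pr\bigl(\Poi(-\ln\Pr(c=0))\ge j\bigr)\quad\text{for all }j .
\]
Examples are Bernoulli and Poisson variables, sums of independent Poisson-dominated variables, and variables that are never zero.

For nonempty $J\subseteq[1,k]$, define
\begin{align*}
q(J)&\defeq\Pr(s\text{ reaches no }t_j\text{ with }j\in J),\\
L(J)&\defeq-\ln q(J),
\end{align*}
where $L(J)=\infty$ is allowed. Let $X_1,\ldots,X_k$ be independent exponential variables with mean $1$. Our goal is the inequality
\begin{equation}\label{eq:goal}
\Pr(\cS)\le\Pr\bigl(X(J)\le L(J)\text{ for all }J\ne\emptyset\bigr).
\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that \eqref{eq:goal} holds for all directed networks with independent $\{0,1\}$-valued capacities having rational means. Then it holds for all networks with independent Poisson-dominated capacities.
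\end{lemma}

\begin{IEEEproof}
Replace each capacity by the Poisson variable with the same probability of zero, or by the constant $k$ if that probability is $0$. No $q(J)$ changes. The event $\cS$ is increasing and depends only on the variables $\min(c(e),k)$, so its probability does not decrease.

Both sides of \eqref{eq:goal} are continuous in the laws of these variables. For the right side, this holds because each $X(J)$ has a continuous distribution. We may therefore approximate the Poisson variables by binomial variables with rational parameters. A binomial or constant capacity is realized by parallel unit edges.

Finally, replace an undirected unit edge $\{u,v\}$ by two new vertices $w,w'$, four arcs $u\to w$, $v\to w$, $w'\to u$, $w'\to v$ of capacity $1$, and an arc $w\to w'$ with the capacity of the edge. This preserves $\cS$ and reachability among the old vertices.
\end{IEEEproof}

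Until the end of the proof of Theorem~\ref{th:main}, the network is directed with arc set $E$. Its state is $\omega\in\{0,1\}^E$, and $p_e\defeq\Pr(\omega_e=1)$ is rational. An arc with $\omega_e=1$ is \emph{open}. An arc is \emph{random} if $0<p_e<1$. The number of random arcs is $m$. By adding an isolated arc if necessary, we assume $m\ge1$.

\section{Graded Model of a Network}

In this section we encode all states of the network in one family of commuting operators. All vector spaces are complex.

\subsection{Transfer forms}

Consider matrices $A=(A_{ef})$, $\beta=(\beta_{ej})$ and $\theta=(\theta_{if})$, where $e,f\in E$ and $i,j\in[1,k]$. We require that $A_{ef}=0$ unless the head of $e$ is the tail of $f$, that $\beta_{ej}=0$ unless the head of $e$ is $t_j$, and that $\theta_{if}=0$ unless the tail of $f$ is $s$. With $\Omega\defeq\mathrm{diag}(\omega)$, define vectors of linear forms in $x=(x_1,\ldots,x_k)$ by
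\[
y^\omega(x)\defeq(I-A\Omega)^{-1}\beta x,\qquad
\sigma^\omega(x)\defeq\theta\,\Omega\,y^\omega(x).
\]
Let $\C^J$ be the subspace of $\C^k$ on which $x_j=0$ for $j\notin J$. The next lemma is the usual genericity argument of \cite{KM}.

\begin{lemma}\label{lem:transfer}
The matrices can be chosen so that, for every $\omega\in\{0,1\}^E$, the matrix $I-A\Omega$ is invertible and the following hold.
\begin{itemize}
\item[(a)] If $\omega\in\cS$, then $\sigma^\omega_1,\ldots,\sigma^\omega_k$ are linearly independent.
\item[(b)] If the head of $e$ reaches $t_j$, then $x_j$ has a nonzero coefficient in $y_e^\omega$.
\item[(c)] If $s$ reaches no $t_j$ with $j\in J$, then $\sigma^\omega$ vanishes on $\C^J$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Invertibility, (a) and (b) require finitely many rational functions of the permitted entries to be nonzero. It suffices to show that none of them vanishes identically.

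For invertibility, take $A=0$. For (a), take $k$ arc-disjoint open paths witnessing $\cS$. Set $A_{ef}=1$ for consecutive arcs of a path, $\theta_{jf}=1$ for the first arc of path $j$, and $\beta_{ej}=1$ for its last arc. Set all other entries to zero. Then $A\Omega$ is nilpotent and $\sigma_j^\omega=x_j$. For (b), choose $A$ and $\beta$ in the same way along $e$ followed by a shortest open path from its head to $t_j$. Then $y^\omega_e=x_j$.

For (c), let $E_0$ consist of the arcs whose heads reach no $t_j$ with $j\in J$. If $e\in E_0$ and $A_{ef}\omega_f\ne0$, then $f\in E_0$. Thus $I-A\Omega$ is block triangular, and its $E_0$ block is invertible. For $x\in\C^J$ the vector $\beta x$ vanishes on $E_0$, and hence so does $y^\omega(x)$. Every open arc leaving $s$ lies in $E_0$.
\end{IEEEproof}

We fix such matrices from now on.

\subsection{Arc modules and their gluing}

An \emph{arc space} is a finite-dimensional space
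\[
H_e=\bigoplus_{d\ge0}H_{e,d},\qquad H_{e,d}=H^0_{e,d}\oplus H^1_{e,d}.
\]
We call $d$ the \emph{degree} and the superscript the \emph{type}. Let $\pi_e$ be the projection onto type $1$ along type $0$. A \emph{raising map} is a linear map $B_e$ with $B_eH_{e,d}\subseteq H_{e,d+1}$. It need not preserve types. The \emph{arc module}
\[
N(H_e,B_e)\defeq\C[y_e]\otimes H_e
\]
carries two commuting operators, multiplication by $y_e$ and
\[
z_e\defeq y_e\pi_e+B_e .
\]
It is graded by total degree, with $\deg y_e=1$. It also has the invariant subspaces $F^i\defeq\C[y_e]\otimes H_{e,\ge i}$ for $i\in\mathbb{Z}$.

Suppose that an arc module is given for every arc. Put $H\defeq\bigotimes_eH_e$. Degrees add in this product, and the types form a state $\omega$. Thus $H=\bigoplus_{\omega,d}H^\omega_d$. On
\[
N\defeq\C[x]\otimes\bigotimes_eN(H_e,B_e)=\C[x,y]\otimes H,
\]
all the operators $x_j,y_e,z_e$ commute. We set $\deg x_j=1$ and define
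\begin{gather*}
r_e\defeq y_e-\sum_fA_{ef}z_f-\sum_j\beta_{ej}x_j,\\
\sigma_i\defeq\sum_f\theta_{if}z_f,\qquad U\defeq N\Big/\sum_er_eN .
\end{gather*}
The operators $x_j,y_e,z_e,\sigma_i$ descend to commuting operators on $U$.

\begin{lemma}\label{lem:glue}
The natural map $\C[x]\otimes H\to U$ is an isomorphism of graded $\C[x]$-modules. For $h\in H^\omega_d$, the following hold in $U$:
\begin{equation}\label{eq:action}
\begin{split}
y_eh&=y_e^\omega(x)\,h+\sum_f\bigl((I-A\Omega)^{-1}A\bigr)_{ef}B_fh,\\
z_eh&=\omega_e\,y_eh+B_eh .
\end{split}
\end{equation}
In particular, $\sigma_ih-\sigma_i^\omega(x)h\in H_{d+1}$.
\end{lemma}

\begin{IEEEproof}
Take new variables $\rho=(\rho_e)$ and define a map $\C[x,\rho]\otimes H\to N$ by $x^\alpha\rho^\nu\otimes h\mapsto x^\alpha r^\nu h$. It respects the finite filtrations induced by the spaces $H_{\ge d}$. On the $H_d^\omega$ part of a successive quotient, it is the substitution $\rho=(I-A\Omega)y-\beta x$, which is invertible. The map is therefore bijective. It turns multiplication by $\rho_e$ into $r_e$, so the first claim follows by setting $\rho=0$.

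The second formula in \eqref{eq:action} is the definition of $z_e$. Substitute it into the equations $r_eh=0$ and solve for the vector $(y_eh)_{e\in E}$ to obtain the first formula.
\end{IEEEproof}

Substituting a point $\xi\in\C^k$ for $x$ turns $U$ into the space $H$, with commuting operators $y_e,z_e,\sigma_i$. We call it the \emph{fiber at $\xi$}. For $0\ne g\in H$, let $\lo(g)$ and $\hi(g)$ be the smallest and largest degrees in which $g$ has a nonzero component. Put $\lo(0)=\infty$. Lemma~\ref{lem:glue} gives two facts about the map from $N$ onto the fiber.
\begin{itemize}
\item[(F1)] The elements of total degree at most $d$ have image $H_{\le d}$.
\item[(F2)] The subspace $\C[x,y]\otimes H_{\ge d}$ has image $H_{\ge d}$, and this image is invariant under all the operators.
\end{itemize}
By (F1), the function $\hi$ depends only on the arc modules as graded modules. The function $\lo$ depends also on their filtrations $F^i$. We next construct modules that have two different filtrations of this kind.

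\subsection{Exchange of degrees between types}
\label{sec:exchange}

Fix a rational number $\gamma>1$ and positive integers $D,R$. For a random arc $e$, the \emph{standard arc space} is specified by
\begin{equation}\label{eq:dims}
\dim H^1_{e,d}=Kp_e\gamma^d,\qquad \dim H^0_{e,d}=K(1-p_e)\gamma^d
\end{equation}
for $d\in[0,D]$. In each degree $d\in[D+1,D+R]$ it has only type $0$, of dimension $\sum_{i\le D}\dim H^1_{e,i}$. It has no higher degrees. The positive integer $K$ is chosen so that the numbers in \eqref{eq:dims} are integers, and so are the numbers
\begin{equation}\label{eq:nt}
n_\ell\defeq Kp_e\gamma^{\ell-1}\frac{\gamma-1}{\gamma^a-1}
\end{equation}
for all random $e$, all $a\in[1,R]$ and all $\ell\in[1,D+a]$.

\begin{lemma}\label{lem:exchange}
Let $H_e$ be standard, and let $a\in[1,R]$ and $b\in[0,R]$ satisfy
\begin{equation}\label{eq:kraft}
(1-p_e)\gamma^a+p_e\gamma^{-b}\ge1 .
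\end{equation}
Then there are a raising map $B_e$, an arc space $H'_e$ with a raising map $B'_e$, and an isomorphism $N(H_e,B_e)\cong N(H'_e,B'_e)$ of graded $\C[y_e,z_e]$-modules under which
\begin{equation}\label{eq:shift}
F^i\subseteq (F')^{i-a},\qquad z_e^bF^i\subseteq (F')^{i+b}\qquad(i\in\mathbb{Z}).
\end{equation}
Moreover, type $1$ occurs in $H'_e$ only in degrees at least $b$.
\end{lemma}

\begin{IEEEproof}
We drop the subscript $e$ and put $u\defeq y-z$. For $a'\in[1,a]$ and $d_0\ge0$, a \emph{block} is the module $\C[y,z]/(u^{a'}z^b)$ with its generator in degree $d_0$.

List the $a'+b$ linear factors of $u^{a'}z^b$ in any order as $f_0,f_1,\ldots$, and put $h_i\defeq f_0\cdots f_{i-1}$. As a polynomial in $z$, $h_i$ has degree $i$ and leading coefficient $\pm1$. Hence $h_0,\ldots,h_{a'+b-1}$ is a $\C[y]$-basis of the block, and $h_{a'+b}=0$. Give $h_i$ type $1$ if $f_i=u$, in which case $zh_i=yh_i-h_{i+1}$. Give it type $0$ if $f_i=z$, in which case $zh_i=h_{i+1}$. This presents the block as an arc module in which $F^{d_0+i}$ is the ideal generated by $h_i$.

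For the unprimed presentation, list the factors $u$ first. For the primed presentation, list the factors $z$ first. The first inclusion in \eqref{eq:shift} is trivial at indices up to $d_0+a$. For $a<i<a'+b$, it holds at index $d_0+i$ because $h_i=u^{a'}z^{i-a'}$ is a multiple of $h'_{i-a}=z^{i-a}$. At larger indices $F$ is zero. The second inclusion holds because $z^bh_i=h'_{i+b}$ for $0\le i<a'$ and $z^bh_i=0$ for $i\ge a'$. The primed vectors of type $1$ have degrees at least $d_0+b$.

We also use copies of $\C[y]$ with $z=0$. Each has one generator, of type $0$, and we take its two presentations to be equal. These copies satisfy \eqref{eq:shift} as well. It remains to form a direct sum with the standard unprimed dimensions.

For each $\ell\in[1,D+a]$, take $n_\ell$ blocks whose type $1$ vectors occupy the degrees $[\ell-a,\ell-1]\cap[0,D]$. Their $b$ vectors of type $0$ start in degree $\min(\ell,D+1)$. In a degree $d\in[0,D]$, the number of type $1$ vectors is
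\[
\sum_{\ell=d+1}^{d+a}n_\ell=Kp\gamma^d .
\]
The number of type $0$ vectors is
\[
\sum_{\ell=\max(1,d-b+1)}^{d}n_\ell\le Kp\gamma^d\,\frac{1-\gamma^{-b}}{\gamma^a-1}\le K(1-p)\gamma^d,
\]
by \eqref{eq:kraft}. In each degree above $D$, every block contributes at most one vector, and none above $D+R$. The number of blocks is at most the total dimension of type $1$. Thus type $1$ is matched exactly and type $0$ is never exceeded. Fill the remaining dimensions with copies of $\C[y]$.
\end{IEEEproof}

\section{Poisson Domination}

In this section we bound orders of vanishing in terms of outage probabilities, and then count dimensions.

\subsection{A zero estimate}

For commuting operators $\sigma_1,\ldots,\sigma_k$ on a finite-dimensional space, let $P$ be the projection onto the joint generalized eigenspace of the eigenvalue $(0,\ldots,0)$, along the other joint generalized eigenspaces. By Hermite interpolation, $P$ is a polynomial in the $\sigma_i$. The polynomial can be chosen knowing only a bound on the dimension and a finite set containing the joint eigenvalues. Hence $P$ preserves invariant subspaces and commutes with every linear map that intertwines two such families of operators.

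A \emph{partial state} $\eta$ fixes the values of all nonrandom arcs, at their sure values, and of some random arcs. The other arcs are \emph{free}, and their number is $m(\eta)$. Let $q(J\mid\eta)$ be the conditional version of $q(J)$. When it is positive, put
\[
\tau_J(\eta)\defeq\bigl\lceil-\log_\gamma q(J\mid\eta)\bigr\rceil+m(\eta).
\]
Given $\gamma$ and $D$, choose $R$ larger than $D$ and than all these numbers. Then choose $K$ as in Section~\ref{sec:exchange}.

The \emph{model of $\eta$} uses the standard arc space on each free arc. On a fixed arc it uses a one-dimensional space of degree $0$ and type $\eta_e$, with $B_e=0$. The tuples $B$ of raising maps on the free arcs form a finite-dimensional vector space. A property holds for \emph{generic} $B$ if it holds on a nonempty Zariski open subset. Finitely many such subsets always intersect.

A point $\xi\in\C^J$ is \emph{regular} if $y_e^\omega(\xi)\ne0$ whenever the head of $e$ reaches, in $\omega$, some $t_j$ with $j\in J$. By Lemma~\ref{lem:transfer}(b), this excludes only finitely many hyperplanes of $\C^J$.

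\begin{lemma}\label{lem:zero}
Let $q(J\mid\eta)>0$ and let $\xi\in\C^J$ be regular. For generic $B$, the fiber at $\xi$ of the model of $\eta$ satisfies
\begin{equation}\label{eq:zero}
\lo(Pg)\le\hi(g)+\tau_J(\eta)\quad\text{for all }0\ne g\in H_{\le D}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $q=q(J\mid\eta)$ and $\tau=\tau_J(\eta)$. By Lemma~\ref{lem:glue}, the operators $\sigma_i$ depend affinely on $B$, and their joint eigenvalues $\sigma^\omega(\xi)$ do not depend on $B$. So $P$ depends polynomially on $B$. Property \eqref{eq:zero} says that, for each $d\le D$, the map $H_{\le d}\to H/H_{>d+\tau}$ induced by $P$ is injective. This condition is Zariski open, so it suffices to find one $B$ that satisfies it. We use induction on $m(\eta)$.

Call a free arc \emph{exposed} if its head reaches some $t_j$, $j\in J$, through arcs that $\eta$ fixes to be open. Suppose that there is no exposed arc. Then, in any completion of $\eta$, no open path to these receivers contains a free arc, since its last free arc would be exposed. As $q>0$, the source reaches none of them in any completion. Lemma~\ref{lem:transfer}(c) shows that $P$ is the identity, and \eqref{eq:zero} is immediate. This covers the case $m(\eta)=0$.

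\emph{Choice of $B$.} Let $e$ be exposed. For $r=0,1$, let $\eta_r$ extend $\eta$ by $\omega_e=r$, and let $q_r,\tau_r$ be its parameters. We have
\[
q=(1-p_e)q_0+p_eq_1,\qquad q_0\ge q\ge q_1 .
\]
Set $a\defeq\tau-\tau_0\ge1$ and
\[
b\defeq\begin{cases}\max(0,\tau_1-\tau)&\text{if }q_1>0,\\ D+1&\text{if }q_1=0.\end{cases}
\]
Since $m(\eta)=m(\eta_r)+1$, we have $\tau-\tau_r\ge\log_\gamma(q_r/q)$ whenever $q_r>0$. Therefore $\gamma^a\ge q_0/q$ and $\gamma^{-b}\ge q_1/q$, which gives \eqref{eq:kraft}. Choose $B_e$ by Lemma~\ref{lem:exchange}. By induction, choose the other raising maps so that \eqref{eq:zero} holds for $\eta_0$, and also for $\eta_1$ if $q_1>0$.

\emph{Change of presentation.} Suppose that $g\ne0$ has $d\defeq\hi(g)\le D$ and $\lo(Pg)>d+\tau$. The primed presentation identifies the same fiber with $H'_e\otimes\hat H$, where $\hat H\defeq\bigotimes_{f\ne e}H_f$. The operators are unchanged, and by (F1) so is $\hi$. Write $\lo'$ for the lowest degree in the new presentation. By (F2) and \eqref{eq:shift},
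\begin{equation}\label{eq:twolo}
\lo'(Pg)>d+\tau-a,\qquad \lo'(z_e^bPg)>d+\tau+b .
\end{equation}

\emph{Fixing the arc.} Put $M^i\defeq H'_{e,\ge i}\otimes\hat H$, and let $i$ be the largest index with $g\in M^i$. Then $i\le d$. By \eqref{eq:action}, the spaces $M^i$ are invariant. The terms containing $B'_e$ vanish on $M^i/M^{i+1}$. Consequently, on the summand $(H'_{e,i})^r\otimes\hat H$ of type $r$, the operators act only on $\hat H$, and they act as in the model of $\eta_r$.

Choose a type $r$ in which the class of $g$ is nonzero. Applying a suitable linear functional on $(H'_{e,i})^r$ gives a map $\phi:M^i\to\hat H$ that intertwines the operators with those of $\eta_r$ and has $\hat g\defeq\phi(g)\ne0$. By construction,
\[
\hi(\hat g)\le d-i,\qquad \lo(\phi(v))\ge\lo'(v)-i\quad(v\in M^i).
\]

If $r=0$, the first inequality in \eqref{eq:twolo} gives
\[
\lo(P\hat g)>d-i+\tau-a\ge\hi(\hat g)+\tau_0 .
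\]
This contradicts \eqref{eq:zero} for $\eta_0$.

If $r=1$, then $b\le i\le D$ by the last assertion of Lemma~\ref{lem:exchange}, so $q_1>0$. In the model of $\eta_1$, the operator $z_e$ is a diagonal operator with entries $y_e^\omega(\xi)$ plus a map that raises the degree. These entries are nonzero because $e$ is exposed and $\xi$ is regular. Hence $z_e$ preserves $\lo$, and the second inequality in \eqref{eq:twolo} gives
\[
\lo(P\hat g)=\lo(z_e^bP\hat g)>d-i+\tau+b\ge\hi(\hat g)+\tau_1 .
\]
This contradicts \eqref{eq:zero} for $\eta_1$.
\end{IEEEproof}

\subsection{One source and several receivers}

We can now prove the main inequality.

\begin{theorem}\label{th:main}
Consider a finite network, with directed or undirected edges, whose capacities are independent and Poisson-dominated. For any source $s$ and receivers $t_1,\ldots,t_k\ne s$,
\[
\Pr(\cS)\le\Pr\Bigl(\sum_{j\in J}X_j\le-\ln q(J)\text{ for all }J\ne\emptyset\Bigr),
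\]
where $X_1,\ldots,X_k$ are independent exponential variables with mean $1$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:reduce} we may use the setting above. Take the model in which all $m$ random arcs are free. Let $\mathcal{J}$ be the family of nonempty sets $J$ with $q(J)>0$. Put $\tau_J\defeq\lceil L(J)/\ln\gamma\rceil+m$ and
\[
Q\defeq\{\alpha\in\mathbb{Z}_{\ge0}^k:\alpha(J)\le\tau_J\text{ for all }J\in\mathcal{J}\}.
\]
For each $J\in\mathcal{J}$, choose a finite set $\Xi_J$ of regular points on which no nonzero polynomial on $\C^J$ of degree at most $D$ vanishes identically. Fix $B$ so that \eqref{eq:zero} holds for all $J\in\mathcal{J}$ and $\xi\in\Xi_J$. Write $|\alpha|=\sum_j\alpha_j$ and define
\[
W\defeq\operatorname{span}\{\sigma^\alpha h:\ |\alpha|\le D,\ h\in H_{D-|\alpha|}\}\subseteq U .
\]
We bound $\dim W$ from both sides. By \eqref{eq:dims}, for $d\in[0,D]$,
\[
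\dim H_d^\omega=\Pr(\omega)\,w_d,\qquad w_d\defeq K^m\gamma^d\binom{d+m-1}{m-1}.
\]

\emph{Lower bound.} For $h\in H_d^\omega$, Lemma~\ref{lem:glue} gives
\[
\sigma^\alpha h\equiv\sigma^\omega(x)^\alpha h\pmod{\C[x]\otimes H_{>d}} .
\]
If $\omega\in\cS$, the polynomials $\sigma^\omega(x)^\alpha$ are linearly independent by Lemma~\ref{lem:transfer}(a). Let $h$ run through bases of the spaces $H^\omega_{D-|\alpha|}$ with $\omega\in\cS$. The resulting elements $\sigma^\alpha h$ are linearly independent, as one sees by examining the smallest degree of $h$ in a linear relation. Thus
\begin{equation}\label{eq:lower}
\dim W\ge\Pr(\cS)\sum_{|\alpha|\le D}w_{D-|\alpha|}.
\end{equation}

\emph{Upper bound.} Write a nonzero $g\in W$ as $g=\sum_\alpha x^\alpha g_\alpha$ with $g_\alpha\in H_{D-|\alpha|}$. Let $\alpha^*$ minimize $|\alpha|$ subject to $g_\alpha\ne0$. We claim that $\alpha^*\in Q$.

Fix $J\in\mathcal{J}$, and let $J^c$ be its complement. Let $\nu$ be the minimum of $\alpha(J^c)$ subject to $g_\alpha\ne0$. Choose $\zeta\in\C^{J^c}$ and then $\xi\in\Xi_J$ such that
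\[
g'\defeq\sum_{\alpha(J^c)=\nu}(\xi+\zeta)^\alpha g_\alpha\ne0 .
\]
Note that $\hi(g')\le D-|\alpha^*|$.

Substitute $x=\xi+\epsilon\zeta$, where $\epsilon^{\nu+1}=0$. This maps $U$ to $\tilde H\defeq H\otimes\C[\epsilon]/(\epsilon^{\nu+1})$ and maps $g$ to $\epsilon^\nu g'$. Grade $\tilde H$ by giving $\epsilon$ degree $1$. The $\sigma_i$ still commute on $\tilde H$. Each is a diagonal operator with entries $\sigma_i^\omega(\xi)$ plus a map that raises the degree.

Let $\tilde P$ be the projection associated with these operators. On the $\omega$ part of $\tilde H_{\ge d}/\tilde H_{>d}$, it acts as $1$ if $\sigma^\omega(\xi)=0$ and as $0$ otherwise. Hence $\sigma_i\tilde P$ maps $\tilde H_{\ge d}$ into $\tilde H_{>d}$. Since
\[
\tilde P\sigma^\alpha h=\prod_i(\sigma_i\tilde P)^{\alpha_i}\,\tilde Ph,
\]
the definition of $W$ gives $\tilde P(\epsilon^\nu g')\in\tilde H_{\ge D}$.

The invariant subspace $\epsilon^\nu H$ is a copy of the fiber at $\xi$, with degrees shifted by $\nu$. So $\lo(Pg')\ge D-\nu$ in that fiber. Now \eqref{eq:zero} yields $D-\nu\le D-|\alpha^*|+\tau_J$, and therefore
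\[
\alpha^*(J)=|\alpha^*|-\alpha^*(J^c)\le|\alpha^*|-\nu\le\tau_J .
\]
This proves the claim. The map $g\mapsto(g_\alpha)_{\alpha\in Q}$ is thus injective on $W$, and
\begin{equation}\label{eq:upper}
\dim W\le\sum_{\alpha\in Q,\ |\alpha|\le D}w_{D-|\alpha|}.
\end{equation}

\emph{Limits.} Divide \eqref{eq:lower} and \eqref{eq:upper} by $w_D$. The ratio $w_{D-j}/w_D$ does not depend on $K$, is at most $\gamma^{-j}$, and tends to $\gamma^{-j}$ as $D\to\infty$. The set $Q$ does not depend on $D$. Dominated convergence gives
\[
\Pr(\cS)\le\sum_{\alpha\in Q}\gamma^{-|\alpha|}\Big/\sum_{\alpha\in\mathbb{Z}_{\ge0}^k}\gamma^{-|\alpha|}.
\]
The right side is the probability that the vector with entries $\lfloor X_j/\ln\gamma\rfloor$ lies in $Q$. That event implies
\[
X(J)\le L(J)+(m+k+1)\ln\gamma\quad\text{for all }J\ne\emptyset .
\]
Letting $\gamma$ decrease to $1$ completes the proof.
\end{IEEEproof}

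If only the constraints with $|J|=1$ are kept, the right side of Theorem~\ref{th:main} becomes $\prod_j\Pr(s\text{ reaches }t_j)$, which is the BK bound. The other constraints give the improvement.

\subsection{Minimum $\st$ cut capacity}

Taking equal receivers gives the bound announced in the introduction.

\begin{theorem}\label{th:poisson}
In a finite network with independent Poisson-dominated capacities, the minimum $\st$ cut capacity $\lambda$ is Poisson-dominated. That is, with $L\defeq-\ln\Pr(\lambda=0)$,
\[
\Pr(\lambda\ge\delta)\le\Pr(\Poi(L)\ge\delta)\le\frac{L^\delta}{\delta!}
\]
for every positive integer $\delta$. In particular,
\begin{equation}\label{eq:outage}
\Pr(\lambda=0)\le\exp(-\Ex{\lambda}).
\end{equation}
\end{theorem}

\begin{IEEEproof}
There is nothing to prove if $L=\infty$. Otherwise apply Theorem~\ref{th:main} with $k=\delta$ and $t_1=\cdots=t_k=t$. Every $L(J)$ equals $L$, so the bound is
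\[
\Pr(X_1+\cdots+X_\delta\le L)=\int_0^L\frac{v^{\delta-1}e^{-v}}{(\delta-1)!}\,dv .
\]
This equals $\Pr(\Poi(L)\ge\delta)$ and is at most $L^\delta/\delta!$. Summing the Poisson tails over $\delta\ge1$ gives $\Ex{\lambda}\le L$.
\end{IEEEproof}

Inequality \eqref{eq:outage} also gives a lower bound on the tail, which is the direction studied in \cite{FW}. It involves no sum over cuts.

\begin{corollary}\label{cor:lower}
Suppose that the capacities are independent and $\{0,1\}$-valued. For $0<r<1$, let $\lambda_r$ be the minimum $\st$ cut capacity after each open edge is retained independently with probability $r$. Then, for every positive integer $\delta$,
\[
\Pr(\lambda\ge\delta)\ge1-(1-r)^{-(\delta-1)}\exp(-\Ex{\lambda_r}).
\]
\end{corollary}

\begin{IEEEproof}
Given a state with $\lambda<\delta$, all open edges of a fixed minimum cut are discarded with probability at least $(1-r)^{\delta-1}$. Hence $(1-r)^{\delta-1}\Pr(\lambda<\delta)\le\Pr(\lambda_r=0)$. Apply \eqref{eq:outage} to $\lambda_r$.
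\end{IEEEproof}

These results apply directly to random graphs with independent edges, such as Erd\H{o}s--R\'enyi graphs and graphs with specified expected degrees. In the ensemble of \cite{FW} the degrees are fixed, so the edges are dependent. There the results apply conditionally on the topology, when links fail independently and the link capacities satisfy the stated hypotheses.

\section{Sharpness and Numerical Comparison}

A single edge of capacity $\Poi(L)$ attains the Poisson bound of Theorem~\ref{th:poisson} for every $\delta$. Among networks with unit links, $M$ parallel edges that are open with probability $1-e^{-L/M}$ have outage probability $e^{-L}$ and approach the bound as $M\to\infty$. The hypothesis on the capacities cannot be weakened, because for a network with one edge it coincides with the conclusion.

Theorem~\ref{th:main} is also optimal for two distinct receivers. Write $q_1,q_2,q_{12}$ for the three outage probabilities, assume that they are positive, and put $\Delta\defeq\ln(q_{12}/(q_1q_2))$. Harris's inequality \cite{Harris} states that decreasing events of independent variables are nonnegatively correlated. Together with $q_{12}\le\min(q_1,q_2)$, it gives $0\le\Delta\le-\ln q_j$ for $j=1,2$. The region in Theorem~\ref{th:main} is a rectangle with a corner removed, and the corner has probability $q_{12}(\Delta-1+e^{-\Delta})$. The theorem therefore reads
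\[
\Pr(\cS)\le\Pr(s\text{ reaches }t_1\text{ and }t_2)-q_{12}\ln\frac{q_{12}}{q_1q_2}.
\]
For equality, take Poisson arcs $s\to t_j$ with means $-\ln q_j-\Delta$, a Poisson arc $s\to v$ with mean $\Delta$, and sure unit arcs $v\to t_1$ and $v\to t_2$. Both receivers are reached while $\cS$ fails exactly when the three Poisson capacities are $0,0,1$. This has probability $q_{12}\Delta$.

Table~\ref{tab:compare} compares Theorem~\ref{th:poisson} with \eqref{eq:bk}. With outage probability $0.01$, the BK inequality allows a mean capacity of $99$. Theorem~\ref{th:poisson} shows that the supremum over all networks with independent unit links is $\ln100\approx4.61$.

\begin{table}[t]
\centering
\caption{Upper bounds on $\Pr(\lambda\ge\delta)$ for a given outage probability $q$ (rounded)}
\label{tab:compare}
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{$q=0.5$}&\multicolumn{2}{c}{$q=0.01$}\\
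$\delta$&BK&Theorem~\ref{th:poisson}&BK&Theorem~\ref{th:poisson}\\
\hline
2&0.250&0.153&0.980&0.944\\
3&0.125&0.033&0.970&0.838\\
5&0.031&$7.5\times10^{-4}$&0.951&0.488\\
10&$9.8\times10^{-4}$&$3.8\times10^{-9}$&0.904&0.020\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have shown that Poisson domination passes from independent link capacities to the minimum $\st$ cut capacity of any finite network. This determines the best possible upper bound on the tail of the capacity in terms of the outage probability. For several receivers served by one source, the same argument strengthens the BK inequality by one constraint for each set of two or more receivers. The zero estimate behind these results uses only reachability events. An analogous estimate for the event $\lambda<\delta$ would be a natural route to the rest of Gladkov's conjecture.

\begin{thebibliography}{99}
\bibitem{Schrijver} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
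\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, pp.~1204--1216, 2000.
\bibitem{FW} Y.~Fujii and T.~Wadayama, ``An analysis on minimum $s$-$t$ cut capacity of random graphs with specified degree distribution,'' arXiv:1301.7542, 2013.
\bibitem{Karger} D.~R. Karger, ``Random sampling in cut, flow, and network design problems,'' \emph{Math. Oper. Res.}, vol.~24, pp.~383--413, 1999.
\bibitem{RSW} A.~Ramamoorthy, J.~Shi, and R.~D. Wesel, ``On the capacity of network coding for random networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp.~2878--2885, 2005.
\bibitem{CL} X.~Chen and K.~Liu, ``An FPRAS for counting common bases of two matroids,'' arXiv:2610.06724, 2026.
\bibitem{BK} J.~van den Berg and H.~Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol.~22, pp.~556--569, 1985.
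\bibitem{CT} R.~Cerf and P.~Tesio, ``The case of equality in BK,'' arXiv:2607.02272, 2026.
\bibitem{ET} P.~Erd\H{o}s and P.~Tetali, ``Representations of integers as the sum of $k$ terms,'' \emph{Random Structures Algorithms}, vol.~1, pp.~245--261, 1990.
\bibitem{BaronKahn} J.~D. Baron and J.~Kahn, ``A natural extension of the BK inequality,'' preprint, 2019.
\bibitem{Gladkov} N.~Gladkov, ``Percolation inequalities and decision trees,'' arXiv:2408.08457, 2024.
\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, pp.~782--795, 2003.
\bibitem{EH} D.~Eisenbud and J.~Harris, ``Limit linear series: basic theory,'' \emph{Invent. Math.}, vol.~85, pp.~337--371, 1986.
\bibitem{LM} R.~Lazarsfeld and M.~Musta\c{t}\u{a}, ``Convex bodies associated to linear series,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol.~42, pp.~783--835, 2009.
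\bibitem{Harris} T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, pp.~13--20, 1960.
\end{thebibliography}

\end{document}
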